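# Socially Fair Matching with Many Groups of Few Types: An Approximation Scheme with ETH-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, one chooses a perfect matching and divides its edges between two groups so that the larger of the two bills is as small as possible. We study the problem with an unbounded number of groups. Each group has one of $t$ types, which determines what each edge costs it and how many edges it may take. The case $t\le 2$ already contains the Partitioning Min-Max Weighted Matching problem from operations research.

We give a randomized $(1+\epsilon)$-approximation algorithm for general graphs that runs in time $g(t,\epsilon)\cdot|I|^{O(t/\epsilon)}$ on an instance $I$. Under the randomized Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor, already for identical groups on complete bipartite graphs. The algorithm rests on a structure theorem for load balancing. Geometric rounding records $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ counts in order to certify a partition within a factor $1+\epsilon$. We show that $O(1/\epsilon)$ counts and sums suffice, together with further counts that are bounded in terms of $\epsilon$. We also show that a deterministic polynomial-time approximation with ratio below $4/3$ for identical groups exists if and only if Exact Matching is in P.

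**Keywords:** Fairness · Matching · Approximation Schemes · Load Balancing.

## 1 Introduction

A cheap matching can be unfair when several parties share its cost. Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov [2] introduced Socially Fair Matching to capture this. Every edge of a perfect matching is charged to one of two groups, and the larger total charge is minimized. They gave a randomized FPTAS and a deterministic PTAS, and asked for an extension to multiple groups.

As an example, suppose that a consortium pairs up institutions for joint projects. Each project must be administered by one of many offices, and an office can handle only a limited number of projects. The offices may differ in what they can handle and at what cost, but there are only a few kinds of office. The consortium wants to minimize the largest burden on an office.

We call this problem Many-Group Socially Fair Matching. It differs from the two-group problem in one important respect. With two groups, only $O(1/\epsilon)$ edges are large compared with the optimum, and they can be guessed. With many groups, every edge may be large. A single surplus edge of the wrong weight can then raise the objective by a constant factor.

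**Our results and contributions.** We determine the running time needed for a $(1+\epsilon)$-approximation, up to the constant in the exponent and assuming the randomized ETH. Let $m$ be the number of groups and $t$ the number of types.

- There is a randomized $(1+\epsilon)$-approximation in time $g(t,\epsilon)\cdot|I|^{O(t/\epsilon)}$, for arbitrary graphs, costs and capacities (Theorem 2).
- For identical groups without capacities, the time improves to $g(\epsilon)\cdot m^{O(1/\epsilon)}\cdot|I|^{O(1)}$ (Theorem 3).
- Under the randomized ETH, the exponent cannot be $o(t/\epsilon)$ (Theorem 4). In particular, there is no EPTAS, that is, no scheme with running time $g(\epsilon)\cdot|I|^{O(1)}$, even for identical groups. By contrast, dividing a *given* matching among identical groups has an EPTAS [6].
- A deterministic PTAS for every fixed $t$ exists if and only if Exact Matching is in P. The same holds for any deterministic ratio below $4/3$ for identical groups (Theorem 5).

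The main work lies in reaching the exponent $O(1/\epsilon)$. Exact Matching lets us prescribe linear statistics of a matching, and each statistic of polynomial range costs a polynomial factor in the running time. The standard statistics are the numbers of items in geometrically spaced size classes. There are $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ such classes, so this approach misses the lower bound by a logarithmic factor in the exponent.

Theorem 1 removes the logarithm. Consider the items of size about $2^{-j}$, for large $j$. Items that occur only a few times in their group can be recorded coarsely. Items concentrated in a small part of the size range can be recorded precisely, since that part contains few classes. We show that the remaining items can be chosen to be either few in number or so diverse that they can be repacked to meet prescribed sums. In the latter case, coarse counts and a single total suffice. The number of expensive statistics therefore decreases geometrically with $j$.

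**Related work.** In Partitioning Min-Max Weighted Matching (PMMWM), introduced by Kress, Meiswinkel and Pesch [13], one finds a matching that saturates one side of a bipartite graph and splits it into $m$ parts of bounded cardinality. The weight of the heaviest part is minimized. The problem is strongly NP-hard [13], and later work has developed heuristics, see e.g. [21]. As noted in [2], Socially Fair Matching is a special case with $m=2$. For constant $m$, the method of Papadimitriou and Yannakakis [18] gives a randomized FPTAS. We know of no earlier approximation scheme when $m$ is part of the input. Our encoding of several statistics in one exact-weight instance follows [18].

If all groups may have different cost functions, the problem is a form of robust perfect matching. For bipartite graphs, Bamas, Li and Rohwedder [1] give a polylogarithmic approximation for robust perfect matching in quasi-polynomial time. Polylogarithmic hardness is known already for paths [5]. Balasubramanian, Kalyanasundaram and Velauthapillai [3] obtain logarithmic additive error for many color classes when the matching need not be perfect.

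**Further related work on load balancing.** The first PTAS for makespan minimization is due to Hochbaum and Shmoys [9]. Rounding to $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ sizes goes back to Leung [14] and is still used by fast schemes [4, 11]. Dense sets of integers have long arithmetic progressions among their sums, and this fact has been used algorithmically since the work of Galil and Margalit [8]. Our Lemma 2 is a simple instance of it; see Lev [15] for sharp results.

**Organization.** Section 2 defines the problem and collects the tools. Section 3 proves the structure theorem. Section 4 gives the algorithms, the lower bound and the equivalence with Exact Matching. Section 5 lists open questions.

## 2 Preliminaries

We write $[\ell]=\{1,\dots,\ell\}$, and logarithms are to base two. The letter $g$ denotes a function that may change from one occurrence to the next.

**Many-Group Socially Fair Matching.** The input $I$ consists of a graph $G$ with $2n$ vertices and a list of $m$ groups, each with a type in $[t]$. A type $\tau$ has costs $w_\tau:E(G)\to\mathbb{Q}_{\ge0}\cup\{\infty\}$ and a capacity $u_\tau\in[n]$.

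A solution is a perfect matching together with an assignment of its edges to groups, in which a group of type $\tau$ receives at most $u_\tau$ edges. The *load* of such a group is the total $w_\tau$-cost of its edges. The goal is to minimize the largest load. We denote the optimum by $OPT$ and assume that it is finite. The groups are *identical* if $t=1$, and *without capacities* means $u_\tau=n$.

The problem of [2] has two identical groups without capacities. PMMWM with sides $R$ and $B$ is the case $t=1$ when $|R|=|B|$. If $|B|>|R|$, add $|B|-|R|$ vertices adjacent to all of $B$, and one group of a second type. This group pays $0$ for the new edges and $\infty$ for the old ones. The other groups pay $\infty$ for the new edges.

**Tools.** Exact Matching [17] asks whether a graph with red and blue edges has a perfect matching with a given number of red edges. We use three known results.

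**Proposition 1 ([16]).** *There is a randomized polynomial-time algorithm that, given a yes-instance of Exact Matching, finds a solution with probability at least $1/2$.*

**Proposition 2 ([6]).** *Makespan minimization on identical machines, with an upper bound on the number of jobs per machine, has a deterministic $(1+\epsilon)$-approximation running in time $g(\epsilon)$ times a polynomial in the input size.*

**Proposition 3 (Kneser [12]).** *Let $X,Y$ be nonempty subsets of a finite abelian group, and let $K$ be the stabilizer of $X+Y$. Then $|X+Y|\ge|X+K|+|Y+K|-|K|$.*

The next lemma lets us prescribe many statistics at once. It is arranged so that statistics with small targets are cheap.

**Lemma 1.** *Consider a multigraph on $2n$ vertices in which every edge carries a vector of non-negative integers, together with a target vector. Suppose that the coordinates are divided into blocks, where block $i$ has $d_i$ coordinates whose targets sum to $R_i$. Put*
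$$\Phi=\prod_i (nR_i+1)(R_i+1)^{d_i}.$$
*Finding a perfect matching whose vectors sum to the target reduces to finding a solution of Exact Matching. The reduction is deterministic, takes time polynomial in the input size and $\Phi$, and preserves bipartiteness.*

*Proof.* Delete every edge whose entries in some block $i$ sum to more than $R_i$. Encode each remaining vector as an integer in mixed radix. The least significant digits are the block sums, with radices $nR_i+1$. They are followed by the individual entries, with radix $R_i+1$ in block $i$. All codes are smaller than $\Phi$.

Suppose that the codes of a perfect matching sum to the code of the target. The block-sum digits produce no carries, so the sum of block $i$ is exactly $R_i$. Hence every coordinate in that block sums to at most $R_i$, and the other digits produce no carries either. Thus the vectors sum to the target. The converse is immediate.

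Finally, replace an edge of code $x$ by a path with $2x+3$ edges, and color exactly $x$ of its odd-numbered edges red. A perfect matching takes either all odd-numbered or all even-numbered edges of this path. These two options correspond to using and not using the original edge. ∎

## 3 Short Certificates for Balanced Partitions

This section concerns multisets of numbers, which we call *items*. Graphs return in Section 4.

### 3.1 Repacking Items of Diverse Sizes

Fix integers $h\ge2$ and $a\ge4$, and put
$$\epsilon=\frac1{ah^2},\qquad r=32h,\qquad Q=2^{12}h^2.$$
Divide $(1,2]$ into $ah$ *cells* $\left(1+\frac{c}{ah},\,1+\frac{c+1}{ah}\right]$, indexed by $c=0,\dots,ah-1$.

**Lemma 2.** *For every set $A$ of at least $a/2$ cells, there is a number $W\in[0,2r]$ with the following property. For every $y\in[W,W+2]$, there is a list of $r$ cells of $A$, with repetitions allowed, such that any choice of one number from each cell on the list has sum in $[y,\,y+\epsilon Q/2]$.*

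*Proof.* Identify cells with their indices. Let $\alpha=\min A$ and $\Delta=\max A-\alpha$. The image $Y$ of $A-\alpha$ in $\mathbb{Z}_\Delta$ contains $0$, and
$$a/4\le|A|-1=|Y|\le\Delta<ah.$$
Let $H$ be the subgroup generated by $Y$. It consists of the multiples of $d=\Delta/|H|$, and $d\le4h$.

Write $iY$ for the $i$-fold sumset. Suppose that $(i+1)Y\neq H$. Its stabilizer $K$ is then a proper subgroup of $H$, so $Y$ meets at least two cosets of $K$. Proposition 3 gives
$$|(i+1)Y|\ge|iY|+|Y+K|-|K|\ge|iY|+|Y|/2.$$
Since $8h\cdot|Y|/2\ge ah>\Delta$, it follows that $(8h)Y=H$.

We claim that every multiple $z$ of $d$ in $[8h\Delta,\,24h\Delta]$ is a sum of exactly $r$ elements of $A-\alpha$. First choose $8h$ elements whose sum $z'\le8h\Delta$ is congruent to $z$ modulo $\Delta$. Then add $(z-z')/\Delta\le24h$ copies of $\Delta$, and complete the list with zeros.

Set $W=r+(r\alpha+8h\Delta)/(ah)$, which is at most $2r$. Given $y\in[W,W+2]$, let $z$ be the least multiple of $d$ that is at least $8h\Delta+ah(y-W)$. Then $z\le8h\Delta+2ah+4h\le24h\Delta$, so the claim gives a list of $r$ cells. Their left endpoints sum to a number in $[y,\,y+4/a]$, and their lengths sum to $32/a$. Finally, $36/a=36h^2\epsilon\le\epsilon Q/2$. ∎

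In the next lemma, an item is *light* if it lies in $[0,1/16]$ and *heavy* if it lies in $(1,2]$.

**Lemma 3.** *Let $b\ge168a/\epsilon$ and $C_1,\dots,C_b\in[Q,\,9Q/4]$. Consider $4Qb$ items, each light or heavy, whose sum is at most $\sum_iC_i$. Suppose that there are $a$ cells that each contain at least $10rb/a$ items. Then the items can be placed into $b$ bins, with exactly $4Q$ items per bin, so that bin $i$ has sum at most $C_i+\epsilon Q$.*

*Proof.* We fill the bins one at a time. Let $b_0=b$ and $b_{\ell+1}=\lfloor b_\ell/2\rfloor$. When $k$ bins are empty and $b_{\ell+1}<k\le b_\ell$, we are in *round* $\ell$.

For each $\ell$ with $b_\ell\ge a$, set aside a *reserve* of $\lceil4rb_\ell/a\rceil\le5rb_\ell/a$ items from each of the $a$ given cells. The reserves can be chosen disjoint, because $\sum_\ell b_\ell\le2b$. An unplaced item is *free* unless it belongs to the reserve of the current round or of a later round.

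Until the final step, every filled bin $i$ will have $4Q$ items and sum in $[C_i+\epsilon Q/2,\;C_i+\epsilon Q]$. Thus, when $k$ bins are empty, exactly $4Qk$ items remain, and their sum is at most
$$3Qk-(b-k)\epsilon Q/2. \tag{1}$$
Since (1) is non-negative, we always have $k\ge\epsilon b/7\ge24a$. In particular, the current round $\ell$ has a reserve. By (1), at most $3Qk$ heavy items remain, so at least $Qk\ge4Q$ light items remain. The number of unplaced items that are not free is at most $10rb_\ell\le20rk\le Qk/8$.

**Case 1: fewer than $3Q$ free heavy items remain.** Then at most $3Q+Qk/8\le Qk/4$ heavy items remain in total. Give each empty bin at most $Q/4$ of them, and complete it to $4Q$ items with light ones. Its sum is at most $Q/2+Q/4\le C_i$. This is the final step.

**Case 2: at least $3Q$ free heavy items remain.** We fill one more bin $i$. At most $rb_\ell$ items of the current reserve have been used, as each bin will use $r$ of them. A cell with fewer than $r$ items left in this reserve has lost more than $3rb_\ell/a$ items. Hence at least $a/2$ cells still have $r$ or more. Apply Lemma 2 to these cells to obtain $W$.

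Select $4Q-r$ light items, and let $y$ be $C_i+\epsilon Q/2$ minus the sum of the selected items. Initially $y\ge3Q/4>W+2$. Now replace the selected light items by free heavy items, one at a time. Each replacement decreases $y$ by at most $2$, and $3Q$ replacements would make $y$ negative. We can therefore stop with $y\in[W,W+2]$. Add $r$ items of the current reserve, following the list that Lemma 2 gives for $y$. The bin now has $4Q$ items, and its sum lies in the required interval.

Case 2 decreases $k$, and $k$ cannot fall below $24a$. Thus Case 1 eventually occurs. ∎

### 3.2 Constructing the Certificate

From now on, $L=1/\epsilon\ge256$ is a power of two. For $j\in[\log L]$, *scale $j$* is the interval $(s,2s]$ with $s=2^{-j}$. Its parameters are
$$h=2^{\lceil j/4\rceil},\qquad a=L/h^2,\qquad r=32h,\qquad Q=2^{12}h^2.$$
We omit the index $j$ when the scale is clear. Since $h^2\le4\sqrt L$, the number $a$ is an integer and is at least $4$. Thus these parameters are as in Section 3.1.

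Divide the scale into $L$ *fine cells* of length $\epsilon s$, and also into $ah=L/h$ *coarse cells* of length $\epsilon sh$. Each coarse cell is a union of $h$ fine cells.

A *test* consists of:

- a set of *labels*, each with an interval and a prescribed count;
- some pairwise disjoint sets of labels, called *accounts*, each with a prescribed total.

A multiset *passes* the test if each of its items can be given one label so that three conditions hold. Every item lies in the interval of its label, every label is used exactly as often as prescribed, and the items in every account sum to the prescribed total.

Fix a positive integer $u$. We call a test *short* (for $u$) if it has the following properties.

1. Each interval is one of $[0,\epsilon]$, $[i\epsilon/u,(i+1)\epsilon/u]$ for an integer $0\le i<64L$, $[0,2^{-j}/16]$ for $j\in[\log L]$, or a fine or coarse cell.
2. Its labels consist of at most $80L$ *common* labels and at most $L^2$ *rare* labels. Each rare label has count at most $2^{22}L^2$.
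3. It has at most $2L$ accounts.

Let $J$ be a multiset of non-negative items, divided into $m$ groups of exactly $u$ items, each group having sum at most $1$. We now label the items of $J$. All counts and totals are read off from this labeling, so $J$ passes the resulting test.

Let $\theta$ be the least integer power of two with $\theta\ge\max\{\epsilon,32/u\}$. An item is *large* if it exceeds $\theta$. Every large item lies in a scale with $s\ge\theta$.

**Observation 1.** *Each group has at most $u/32$ large items. It has at least $u/2$ items of size at most $2/u$, and $2/u\le\theta/16$.*

**Selecting chunks.** Fix a scale with $s\ge\theta$. We select disjoint *chunks*, each consisting of $Q$ items of this scale from a single group. We maintain a threshold $X$, initially $X_0=2^9QL$. A coarse cell is *full* if it contains at least $X$ selected items. We repeat two steps.

1. While some group has $Q$ unselected items lying in coarse cells that are not full, make these items a chunk.
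2. If at most $a$ coarse cells are full, stop. Otherwise, double $X$ and return to step 1.

The procedure stops at the latest when $X$ exceeds $|J|$. Below, $X$ denotes its final value. A cell receives selected items only while it is not full, so it ends with fewer than $X+Q\le2X$ of them.

**Labeling the unselected items of the scale.** An unselected item in a full cell is labeled by its fine cell. This takes at most $ah$ common labels. Every other unselected item is called a *leftover* and is labeled by its coarse cell. This takes at most $ah$ further common labels. By step 1, each group has fewer than $Q$ leftovers in this scale.

**Labeling the chunks.** We use new labels and distinguish two cases.

**Case 1: $X=X_0$.** Label each selected item by its fine cell. These at most $L$ labels are rare, since each count is less than $2X_0=2^{22}h^2L\le2^{22}L^2$.

**Case 2: $X>X_0$.** Give each chunk $3Q$ *partners*, which are items of size at most $2/u$ from the same group. By Observation 1, the partners of all chunks in all scales can be chosen distinct, and those of the present scale have size at most $s/16$. Label the selected items by their coarse cells. Give all partners of this scale one label, with interval $[0,s/16]$. These at most $ah+1$ common labels form one account.

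**Observation 2.** *In Case 2, the number $b$ of chunks satisfies $b\ge168a/\epsilon$, and there are $a$ coarse cells that each contain at least $10rb/a$ selected items.*

*Proof.* The threshold was doubled from $X/2\ge X_0$, so more than $a$ cells each contain at least $X/2$ selected items. Hence $b\ge aX_0/Q=512a/\epsilon$. Counting over all coarse cells gives $bQ\le2X\cdot ah$. Therefore $10rb/a\le640h^2X/Q\le X/2$. ∎

**Labeling the remaining items.** By Observation 1, each group has at least $7u/8$ items that are neither large nor partners. All of them have size at most $\theta$.

If $\theta=\epsilon$, then $u\ge32L$. In this case, the $\lceil u/2\rceil$ largest remaining items of a group form its *batch*. A batch with sum $\sigma$ has *class* $\lceil\sigma/\epsilon\rceil\in\{0,\dots,L\}$. Each class gets one common label with interval $[0,\epsilon]$, and this label is an account by itself. Every item still unlabeled has size at most $2/u$.

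If $\theta>\epsilon$, then $\theta<64/u$, and we form no batches.

In both cases, the items still unlabeled have size at most $64/u$. We call them *crumbs*. We label each crumb by an interval $[i\epsilon/u,(i+1)\epsilon/u]$ that contains it, using at most $64L$ common labels.

**Lemma 4.** *The test constructed above is short.*

*Proof.* We have $\sum_j a_jh_j=L\sum_j2^{-\lceil j/4\rceil}\le4L$. Thus the number of common labels is at most
$$\sum_j(3a_jh_j+1)+(L+1)+64L\le80L.$$
There are at most $L\log L$ rare labels, and at most $\log L+L+1\le2L$ accounts. ∎

**Lemma 5.** *Every multiset $J'$ that passes this test can be divided into $m$ groups of exactly $u$ items, each with sum at most $1+2^{19}\epsilon$.*

*Proof.* Fix a labeling of $J'$ that passes the test. We start from the groups of $J$ and replace their items by those of $J'$, keeping the number of items in each group unchanged.

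For each label outside the accounts, replace the items of $J$ by the items of $J'$ with the same label, using any bijection. An item labeled by a fine cell grows by at most $\epsilon s$, which is at most $\epsilon$ times its size. A leftover grows by at most $\epsilon sh$. A crumb grows by at most $\epsilon/u$.

Next, consider the account of a scale in Case 2. Let $sC_i$ be the sum of chunk $i$ and its partners, so that $Q\le C_i\le2Q+3Q/16$. Divide the items of $J'$ in this account by $s$. There are $4Qb$ of them, each is light or heavy, and their sum is $\sum_iC_i$. Their counts in the coarse cells agree with those of the selected items of $J$. By Observation 2, Lemma 3 applies. Replace chunk $i$ and its partners by the items of bin $i$. The sum grows by at most $\epsilon Qs$, which is at most $\epsilon$ times the sum of the chunk.

Finally, consider the batches of class $i$, whose average sum is at most $i\epsilon$. Sort the items of $J'$ with this label and deal them cyclically to the groups concerned. The resulting sums differ from each other by at most $\epsilon$, so each is at most $(i+1)\epsilon$. Thus a batch grows by at most $2\epsilon$.

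We now add up the growth within one group. Items with fine labels and the chunks of Case 2 together contribute at most $\epsilon$. The batch contributes at most $2\epsilon$, and the crumbs at most $\epsilon$. The leftovers contribute at most
$$\sum_jQ_j\cdot\epsilon\,2^{-j}h_j=2^{12}\epsilon\sum_jh_j^3\,2^{-j}\le2^{15}\epsilon\sum_{j\ge1}2^{-j/4}<2^{18}\epsilon.$$
The total is less than $2^{19}\epsilon$. ∎

Lemmas 4 and 5 give the structure theorem.

**Theorem 1.** *Let $1/\epsilon\ge256$ be a power of two. Suppose that a multiset $J$ of non-negative numbers can be divided into $m$ groups of exactly $u$ items, each with sum at most $1$. Then $J$ passes a short test such that every multiset passing this test can be divided into $m$ groups of exactly $u$ items, each with sum at most $1+2^{19}\epsilon$.*

## 4 A Randomized PTAS for Any Number of Groups of Few Types

It suffices to obtain the ratio $1+O(\epsilon)$ when $L=1/\epsilon\ge256$ is a power of two.

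**Preprocessing.** Let $N\le mn$ be the sum of the capacities of all groups. Add $N-n$ isolated edges that cost $0$ for every type. This does not change the optimum, and now every solution fills every group exactly to its capacity.

We guess $T$ with $OPT\le T\le(1+\epsilon)OPT$. If $w$ is the largest cost paid for an edge in an optimal solution, then $w\le OPT\le nw$. Hence polynomially many guesses suffice. To cover the case $OPT=0$, we also try a positive $T$ that is smaller than all positive costs.

Put $D=NL$. An edge $e$ is *available* to type $\tau$ if $w_\tau(e)\le T$. Its *size* for that type is then
$$p_\tau(e)=\frac1D\left\lfloor\frac{D\,w_\tau(e)}{T}\right\rfloor.$$
The load of a group is at most $T$ times the sum of its sizes, plus $\epsilon T$.

**The algorithm.** For each type $\tau$, enumerate all short tests for $u_\tau$ with two further properties:

- the counts sum to the total capacity of the groups of type $\tau$;
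- the account totals are multiples of $1/D$ in $[0,N]$.

The intervals, the sets forming the accounts and the rare counts can be chosen in $g(\epsilon)$ ways. There are $O(L)$ other numbers to choose. Hence there are $g(t,\epsilon)\cdot N^{O(tL)}$ ways to pick one test for every type.

For each such choice, build a multigraph. Replace an edge $e$ by one parallel copy for each pair $(\tau,\lambda)$ such that $e$ is available to $\tau$ and $\lambda$ is a label of the test of $\tau$ whose interval contains $p_\tau(e)$. The vectors have one coordinate for each label and one for each account. A copy has entry $1$ at its label and entry $Dp_\tau(e)$ at the account containing that label, if there is one. Its other entries are zero. The target consists of the prescribed counts and $D$ times the prescribed totals.

We apply Lemma 1 with two blocks. The common labels and the accounts form a block of at most $82tL$ coordinates, whose targets sum to $O(tLND)$. The rare labels form a block of at most $tL^2$ coordinates, whose targets sum to $O(tL^4)$. Therefore
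$$\Phi\le g(t,\epsilon)\cdot N^{O(tL)}.$$

We search for a perfect matching with the target vector using Proposition 1. If one is found, it assigns a type to each of its edges. For each type, we distribute these edges among the groups of that type by Proposition 2. We return the best solution obtained over all choices.

**Correctness.** Fix the correct guess $T$ and an optimal solution. Let $J_\tau$ be the multiset of sizes of the edges that it assigns to groups of type $\tau$. Theorem 1 gives a short test for each $J_\tau$, and the algorithm considers this choice of tests.

The optimal matching attains the corresponding target vector. With $O(\log n)$ repetitions, we therefore find a matching that attains it with probability at least $1-1/n$. For each type, the sizes in the matching we find pass the test of that type. By Theorem 1, its edges can be distributed within the capacities so that every load is at most $(1+2^{19}\epsilon+\epsilon)T$. Proposition 2 loses one more factor of $1+\epsilon$. If $OPT=0$, all available edges have cost zero, and so does the solution.

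**Theorem 2.** *For every $0<\epsilon\le1$, there is a randomized algorithm that, given an instance $I$ of Many-Group Socially Fair Matching with $t$ types, returns a $(1+\epsilon)$-approximation with probability at least $1-1/n$ in time $g(t,\epsilon)\cdot|I|^{O(t/\epsilon)}$. In particular, PMMWM has a randomized PTAS with running time $g(\epsilon)\cdot|I|^{O(1/\epsilon)}$.*

### 4.1 Identical Groups Without Capacities

In this case, the large exponent is needed only on the number of groups. Write $w$ for the common cost function. Guess $T$ as before, delete the edges of cost more than $T$, and skip the earlier padding.

Call an edge *small* if its cost is at most $\epsilon T$. In an optimal solution, each group has fewer than $L$ edges that are not small. Guess the total number of these edges, and raise it to $mL$ by adding isolated edges of cost zero, which we regard as not small.

Apply the algorithm above to the edges that are not small, with $u=L$ and $N=mL$. Small edges stay in the graph and receive no label. Add a third block with a single coordinate, in which every edge $e$ has entry $\lfloor nL\,w(e)/T\rfloor$. Try every target in $\{0,\dots,nLm\}$ for this coordinate. Both $\Phi$ and the number of choices are now at most $g(\epsilon)\cdot m^{O(L)}\cdot n^{O(1)}$.

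For the correct choices, the edges that are not small are distributed with loads at most $(1+O(\epsilon))T$, as before. The third block ensures that the whole matching costs at most $(m+\epsilon)T$. Assign the small edges one at a time to a group of least load. A group that receives a small edge ends with load at most $(1+2\epsilon)T$.

**Theorem 3.** *For $m$ identical groups without capacities and $0<\epsilon\le1$, a $(1+\epsilon)$-approximation can be found with probability at least $1-1/n$ in time $g(\epsilon)\cdot m^{O(1/\epsilon)}\cdot|I|^{O(1)}$.*

### 4.2 Optimality of the Exponent

The randomized ETH states that, for some constant $c>0$, no bounded-error algorithm solves 3-SAT with $v$ variables in time $O(2^{cv})$.

In Positive 1-in-3-SAT, each clause consists of three distinct variables, exactly one of which must be true. Let $\nu$ be the total number of variables and clauses. By sparsification [10] and the standard linear-size reduction [20], the randomized ETH excludes running time $O(2^{\gamma\nu})$ for this problem, for some constant $\gamma>0$. We may assume that every variable occurs in a clause.

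Fix $t$ and $\epsilon\le1/40$. Put $k=\lfloor1/(20\epsilon)\rfloor$ and $K=2k+1$. Then $k\ge1/(40\epsilon)$ and $7K<1/\epsilon$.

**Compressing the clauses.** This step is standard, see [19]. Divide the clauses into $tk$ sets indexed by $(\tau,c)\in[t]\times[k]$, each of size at most $\lceil\nu/(tk)\rceil$. Within each set, give the clauses the values $1,4,4^2,\dots$. Let $z^*(\tau,c)$ be the total value of set $(\tau,c)$. Let $z_i(\tau,c)$ be the total value of its clauses that contain variable $i$.

No carries occur in base four. Hence an assignment is satisfying exactly when
$$\sum_{i\text{ true}}z_i(\tau,c)=z^*(\tau,c)\qquad\text{for all }\tau\in[t],\ c\in[k]. \tag{2}$$
Put $M_\tau=\sum_i\sum_{c\in[k]}z_i(\tau,c)$ and $z^*(\tau,0)=M_\tau-\sum_{c\in[k]}z^*(\tau,c)$. The latter is non-negative, since $M_\tau$ counts each clause three times.

**The instance.** For $0\le c\le k$, a *$(\tau,c)$-pair* consists of two edges that cost $2K+c$ and $3K-c$ for type $\tau$, and $\infty$ for the other types. The $2k+2$ finite costs arising in this way are distinct.

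For each variable $i$, create an even cycle with the following two perfect matchings.

- The *true* matching has $z_i(\tau,c)$ many $(\tau,c)$-pairs, for all $\tau\in[t]$ and $c\in[k]$.
- The *false* matching has $\sum_{c\in[k]}z_i(\tau,c)$ many $(\tau,0)$-pairs, for all $\tau\in[t]$.

The two matchings have the same number of edges, so the cycle exists.

For all $\tau$ and $0\le c\le k$, add $z^*(\tau,c)$ isolated edges of cost $5K-c$, and equally many of cost $4K+c$. These costs are for type $\tau$, and the other types pay $\infty$. Create $2M_\tau$ groups of type $\tau$, with any capacity that is at least two.

**Claim.** *The optimum is at most $7K$ if and only if the formula is satisfiable.*

*Proof.* Perfect matchings correspond to truth assignments. In each of them, type $\tau$ must pay for $2M_\tau$ cycle edges of total cost $5KM_\tau$, and for $2M_\tau$ isolated edges of total cost $9KM_\tau$. The average load is therefore $7K$.

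If (2) holds, each cycle edge can be paired with an isolated edge so that their costs sum to $7K$.

Conversely, suppose that all loads are at most $7K$. Then all loads equal $7K$. Two isolated edges cost at least $8K$, so each group has exactly one. The rest of its load lies in $[2K,3K]$, so it consists of exactly one cycle edge. Thus the costs of the isolated edges determine those of the cycle edges. The number of $(\tau,c)$-pairs in the matching is $z^*(\tau,c)$, which gives (2). ∎

Finite costs are integers and $(1+\epsilon)7K<7K+1$. Hence a $(1+\epsilon)$-approximation decides the formula. The graph is bipartite, and we can make it complete bipartite by adding the missing edges with cost $8K$ for every type.

For fixed $t$ and $\epsilon$, the instance has $m\le n=O(4^{\nu/(tk)})$ and size $O(n^2)$. It can be constructed in time $2^{O(\epsilon\nu)}$. On this instance, a running time of $O(|I|^{\delta t/\epsilon})$ is $O(2^{160\delta\nu})$. Taking $\delta=\gamma/200$ and $\epsilon$ small enough gives the following.

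**Theorem 4.** *Assume the randomized ETH. There are constants $\delta,\epsilon_0>0$ such that, for every fixed $t\ge1$ and $0<\epsilon\le\epsilon_0$, no bounded-error algorithm computes a $(1+\epsilon)$-approximation for Many-Group Socially Fair Matching with $t$ types in time $O(|I|^{\delta t/\epsilon})$. This holds on complete bipartite graphs, both without capacities and with all capacities equal to two. The case $t=1$ applies to PMMWM.*

Since $m\le n$ in the construction, the exponent of $m$ in Theorem 3 is optimal in the same sense.

### 4.3 Derandomization and Exact Matching

Proposition 1 is the only randomized step in our algorithms. A deterministic decision algorithm for Exact Matching can replace it, because a solution can then be found by deleting edges one at a time. We show that, conversely, even a constant ratio below $4/3$ requires such an algorithm.

Take an instance of Exact Matching with $2n$ vertices and target $q\le n$. We may assume that the graph has a perfect matching. Replace each edge by a path of five edges. The costs along the path are $2,0,0,0,0$ for a red edge and $1,0,1,0,1$ for a blue edge. Add $3n-q$ isolated edges of cost $2$ and $3q$ isolated edges of cost $1$. Use $3n$ identical groups without capacities. This construction preserves bipartiteness.

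A perfect matching with $x$ red edges becomes a matching with $3n+x-q$ edges of cost $2$ and total cost $9n+q-x$. There are three cases.

- If $x>q$, some group receives two edges of cost $2$.
- If $x<q$, the average load exceeds $3$.
- If $x=q$, there are exactly $3n$ edges of each positive cost, and every group can be given load $3$.

Thus the optimum is $3$ for a yes-instance and at least $4$ for a no-instance.

**Theorem 5.** *Let $\mathcal G$ be either the class of all graphs or the class of bipartite graphs. The following statements are equivalent.*

1. *Exact Matching on $\mathcal G$ is in P.*
2. *For every fixed $t$, Many-Group Socially Fair Matching on $\mathcal G$ has a deterministic PTAS, with the running time of Theorem 2.*
3. *For some $\rho<4/3$, there is a deterministic polynomial-time $\rho$-approximation on $\mathcal G$ for identical groups without capacities and costs in $\{0,1,2\}$.*

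A recent preprint of Du [7] asserts the first statement for bipartite graphs. With that result, our scheme for PMMWM becomes deterministic. None of our theorems relies on it.

## 5 Conclusions

Socially fair matching with any number of groups has a randomized PTAS when the number $t$ of types is fixed. Under the randomized ETH, the best possible exponent is $\Theta(t/\epsilon)$. The upper bound comes from a certificate for balanced partitions that has only $O(1/\epsilon)$ statistics of unbounded range.

Two questions remain open. First, our lower bound uses many groups of each type. It does not decide whether $k$ pairwise different groups without capacities admit a $(1+\epsilon)$-approximation in time $g(k,\epsilon)\cdot|I|^{O(1)}$. Second, if loads are divided by the sizes of the groups, the number of types can be unbounded even though all cost functions are proportional. We do not know whether this version, without capacities, has a PTAS.

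## Bibliography

[1] Bamas, É., Li, S., Rohwedder, L.: Randomized rounding over dynamic programs. arXiv:2511.03490 (2025)

[2] Bandyapadhyay, S., Fomin, F., Inamdar, T., Panolan, F., Simonov, K.: Socially fair matching: Exact and approximation algorithms. In: WADS (2023)

[3] Balasubramanian, S., Kalyanasundaram, B., Velauthapillai, M.: Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190 (2026)

[4] Berndt, S., Deppert, M.A., Jansen, K., Rohwedder, L.: Load balancing: The long road from theory to practice. In: ALENEX (2022)

[5] Carlson, C., Makarychev, Y., Mosenzon, R.: Hardness of approximation for shortest path with vector costs. In: SODA (2026). arXiv:2510.21058

[6] Chen, L., Jansen, K., Luo, W., Zhang, G.: An efficient PTAS for parallel machine scheduling with capacity constraints. In: COCOA (2016)

[7] Du, Y.: Bipartite exact matching in P. arXiv:2604.01571 (2026)

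[8] Galil, Z., Margalit, O.: An almost linear-time algorithm for the dense subset-sum problem. SIAM J. Comput. **20**(6) (1991)

[9] Hochbaum, D.S., Shmoys, D.B.: Using dual approximation algorithms for scheduling problems: Theoretical and practical results. J. ACM **34**(1) (1987)

[10] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4) (2001)

[11] Jansen, K., Klein, K.-M., Verschae, J.: Closing the gap for makespan scheduling via sparsification techniques. Math. Oper. Res. **45**(4) (2020)

[12] Kneser, M.: Abschätzung der asymptotischen Dichte von Summenmengen. Math. Z. **58** (1953)

[13] Kress, D., Meiswinkel, S., Pesch, E.: The partitioning min–max weighted matching problem. Eur. J. Oper. Res. **247**(3) (2015)

[14] Leung, J.Y.-T.: Bin packing with restricted piece sizes. Inf. Process. Lett. **31**(3) (1989)

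[15] Lev, V.F.: Optimal representations by sumsets and subset sums. J. Number Theory **62**(1) (1997)

[16] Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**(1) (1987)

[17] Papadimitriou, C.H., Yannakakis, M.: The complexity of restricted spanning tree problems. J. ACM **29**(2) (1982)

[18] Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: FOCS (2000)

[19] Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: SODA (2010)

[20] Schaefer, T.J.: The complexity of satisfiability problems. In: STOC (1978)

[21] Wang, Y., Xie, J., Zheng, J., He, K.: An efficient algorithm for the partitioning min-max weighted matching problem. arXiv:2201.10049 (2022)
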